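# When Does the Mutual Information of a Tilted Source Determine the MMSE? A Partition-Function Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merhav expressed the minimum mean square error (MMSE) of a general source and channel through exponential tilts of the source, and asked for a relation with the mutual information under the same tilts. We call this mutual information, as a function of the tilt, the *profile* of the channel, and we ask when it determines the MMSE. The source is fixed and has a finite moment generating function near the origin. If this function is finite everywhere, then among channels with finite output alphabets the profile determines the entire error covariance matrix. This fails for geometric sources. Among all channels with finite profiles, the profile determines the MMSE if and only if the source lies on a sphere. The same condition characterizes the sources for which finitely many derivatives of the profile suffice, even for finite output alphabets. For a finite source alphabet and channels with bounded likelihood ratios, we obtain a different necessary and sufficient condition, which is arithmetic.

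**Index Terms:** Minimum mean square error, mutual information, exponential tilting, partition function, Lee–Yang zeros, Fisher information.

## 1. Introduction

Identities linking mutual information to estimation error have a long history, which includes Duncan's theorem [2] and the I–MMSE relation of Guo, Shamai and Verdú [3]. The latter recovers the MMSE in Gaussian noise by differentiating the mutual information with respect to the signal-to-noise ratio (SNR). Counterparts are now available for Poisson channels [5], Lévy channels [6], Gaussian channels with feedback [7] and Poissonized discrete memoryless channels [8]. Palomar and Verdú [4] treated derivatives with respect to general channel parameters. These works vary the channel, and outside the Gaussian setting the squared error generally gives way to another quantity. More recently, Zhang [9] and Lara Benitez [10] studied what the Gaussian MMSE curve reveals about the source, using complex zeros of moment generating functions.

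Merhav [1] keeps the channel fixed and arbitrary, and tilts the source by $e^{\lambda^Tx}$. The error covariance matrix is then the expected Hessian of a log-partition function. At the end of [1], he considers the Hessian of the tilted mutual information $I(\lambda)$. The identity that he obtains contains an additional channel-dependent term, so it does not express the MMSE through $I$ alone.

Here we ask whether any such expression can exist. Call $\lambda\mapsto I(\lambda)$ the profile of the channel. *For a given source, must two channels with the same profile have the same MMSE?* For sources whose moment generating function is finite near the origin, our answers are as follows.

1. **Finite output alphabets.** The answer is yes if the moment generating function is finite everywhere (Proposition 1). For bounded scalar sources, the MMSE is given by an explicit sum over the complex branch points of the profile. For geometric sources the answer is no, already with binary outputs (Proposition 2).
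2. **General channels with finite profiles.** The answer is yes exactly when the source lies on a sphere. Otherwise the profile and the tilted MMSE can be perturbed independently, and no relation of finite differential order exists, even for finite output alphabets (Propositions 3 and 4).
3. **Finite source alphabets and bounded likelihood ratios.** The answer is yes exactly when the energy $\|x\|^2$ respects all *integer* affine relations among the source letters (Proposition 5).

The positive statement for spheres follows readily from [1] and [3], and we claim no novelty for it. To our knowledge, the other statements are new.

Several of the tools are borrowed. The study of zeros of partition functions goes back to Yang and Lee [12]. Our use of field derivations follows Ax [15], and the link between entropy and derivations appears in [13], [14]. Describing a channel by a measure on likelihood vectors is due to Blackwell [16]. The differential operators of Subsection 5.3 are those of Gelfand, Zelevinsky and Kapranov [17].

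Section 2 fixes notation, and Section 3 derives the positive relations. Section 4 gives four examples. Section 5 shows that the failure seen in two of them occurs for every source that is not on a sphere, and then treats bounded likelihood ratios. Section 6 concludes.

## 2. Notation Conventions

The source $X\in\mathbb R^n$ has law $P$ and support $\mathcal X$. We assume that $\mathcal X$ is not contained in a hyperplane, since otherwise we may work in its affine hull. Put
$$\Theta(\lambda)=\int e^{\lambda^Tx}P(dx),\qquad P_\lambda(dx)=\frac{e^{\lambda^Tx}P(dx)}{\Theta(\lambda)}.$$
Let $\Lambda$ be the interior of $\{\Theta<\infty\}$. We always assume $0\in\Lambda$. The gradient and Laplacian in $\lambda$ are $\nabla$ and $\Delta$, and the imaginary unit is $\mathrm i$.

A channel $W$ is a Markov kernel from $\mathcal X$ to a standard Borel space. Under the input $P_\lambda$, its output law is $P_\lambda W$, its mutual information is $I_W(\lambda)$, and its MMSE error covariance matrix is $E_W(\lambda)$, with trace $\mathrm{mmse}_W(\lambda)$. As in [1],
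$$E_W(\lambda)=\mathrm{Cov}_\lambda\{X\}-J_W(\lambda),\tag{1}$$
where $J_W(\lambda)$, the covariance of $\mathbf E_\lambda\{X|Y\}$, is the Fisher information matrix of the family $\{P_\lambda W\}$.

If $W$ has densities $W(y|x)$ with respect to a measure $dy$, its partition function is
$$Z(y,\lambda)=\int e^{\lambda^Tx}W(y|x)P(dx).$$
With $h_W(x)=\int W(y|x)\ln W(y|x)\,dy$, the definitions give
$$\Theta I_W=\Theta\ln\Theta-\int Z\ln Z\,dy+\int e^{\lambda^Tx}h_W(x)P(dx),\tag{2}$$
$$\Theta\,\mathrm{mmse}_W=\Delta\Theta-\int\frac{\|\nabla Z\|^2}{Z}\,dy.\tag{3}$$
We use these formulas only where the integrals converge absolutely.

When the integral defining $Z$ runs over a bounded set, we sometimes replace its exponent by $\lambda^Tx+u\|x\|^2$. Then $Z$ is annihilated by the heat operator $\mathcal H=\Delta-\partial_u$. Hence, for smooth $f$,
$$\mathcal Hf(Z)=f''(Z)\,\|\nabla Z\|^2.\tag{4}$$

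## 3. Relations Between the Profile and the MMSE

The first subsection restricts the channel, and the second restricts the source.

### 3.1 Finite Output Alphabets

Assume $\Lambda=\mathbb R^n$. Let $V$ and $W$ have finite output alphabets, with letters of probability zero discarded, and suppose that $I_V=I_W$ near the origin. Each $Z(y,\cdot)$ is entire on $\mathbb C^n$ and positive on $\mathbb R^n$. The last term of (2) is also entire, because $h_W$ is bounded. The profiles are therefore real analytic, and they agree everywhere.

Fix $\lambda,\mu\in\mathbb R^n$. Let $y$ run over the disjoint union of the two output alphabets, with $\epsilon_y=1$ for the letters of $W$ and $\epsilon_y=-1$ for those of $V$. Put $z_y(t)=Z(y,\lambda+t(\mu-\lambda))$. The partition functions of each channel sum to $\Theta$, so
$$\sum_y\epsilon_yz_y=0.\tag{5}$$
By (2), the function $\sum_y\epsilon_yz_y\ln z_y$ extends from the real line to an entire function. We exploit these two facts in three steps.

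*Factorization.* The functions $z_y/z_y(0)$ generate a finitely generated multiplicative group of meromorphic functions. Its elements are positive on the real line, so it is torsion-free. The map sending a function to its orders $(\mathrm{ord}_\zeta)_{\zeta\in\mathbb C}$ has a finitely generated torsion-free image. That image is free, so the map splits.

The group thus has a basis $e_1,\dots,e_p,g_1,\dots,g_q$, where the $e_i$ are entire and zero-free, and the order vectors of the $g_j$ are linearly independent over $\mathbb Z$. Having integer entries, these vectors are also independent over $\mathbb C$. Write, with integer exponents,
$$z_y=z_y(0)\prod_ie_i^{\alpha_{yi}}\prod_jg_j^{\beta_{yj}},$$
and define the entire functions
$$A_i=\sum_y\epsilon_y\alpha_{yi}z_y,\qquad B_j=\sum_y\epsilon_y\beta_{yj}z_y.$$
For real $s$ and $t$,
$$\sum_y\epsilon_yz_y(s)\ln\frac{z_y(t)}{z_y(0)}=\sum_iA_i(s)\ln e_i(t)+\sum_jB_j(s)\ln g_j(t).\tag{6}$$

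*The zeros.* Each $\ln e_i$ is entire. Taking $s=t$ in (6) therefore shows that $\sum_jB_j\ln g_j$ extends to an entire function. The zeros of $\prod_yz_y$ form a discrete set. Continue this sum along a loop based at $0$ that winds once around one such zero $\zeta$ and around no other. The sum must return to itself, so
$$2\pi\mathrm i\sum_j\mathrm{ord}_\zeta(g_j)\,B_j\equiv0.$$
This holds for every $\zeta$, and independence of the order vectors gives $B_j\equiv0$ for all $j$.

*The zero-free factors.* We use Borel's theorem [18]: *finitely many zero-free entire functions, no two of which are proportional, are linearly independent over $\mathbb C$.* Distinct monomials in $e_1,\dots,e_p$ are distinct functions that equal $1$ at the origin, so no two are proportional. Hence the $e_i$ are algebraically independent over $\mathbb C$.

Complete them to a transcendence basis of the field $K=\mathbb C(e_1,\dots,e_p,g_1,\dots,g_q)$. In characteristic zero, derivations extend to algebraic extensions. So for each $i$ there is a $\mathbb C$-linear derivation $\partial$ of $K$ with $\partial e_i=e_i$ and $\partial e_l=0$ for $l\ne i$. Applying it to (5) gives
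$$0=\sum_y\epsilon_y\,\partial z_y=A_i+\sum_jB_j\frac{\partial g_j}{g_j}=A_i.$$

Thus (6) vanishes identically. Now, summing over the letters of $W$ only,
$$D(P_\lambda W\|P_\mu W)=\ln\frac{\Theta(\mu)}{\Theta(\lambda)}-\frac1{\Theta(\lambda)}\sum_yz_y(0)\ln\frac{z_y(1)}{z_y(0)}.$$
By (6) at $(s,t)=(0,1)$, this divergence is the same for $V$. Its Hessian in $\mu$ at $\mu=\lambda$ is $J_W(\lambda)$. Hence (1) gives $E_V(\lambda)=E_W(\lambda)$.

For a bounded scalar source, the dependence can be made explicit. By (2), $I_W$ continues analytically along every path that avoids the zeros of $\Theta\prod_yZ(y,\cdot)$. One positive loop around such a zero $\zeta$, and no other, increases its value at the origin by $2\pi\mathrm i\,\gamma(\zeta)$, where
$$\gamma(\zeta)=\mathrm{ord}_\zeta\Theta-\sum_yZ(y,0)\,\mathrm{ord}_\zeta Z(y,\cdot).$$
Each of the functions $F=\Theta$ and $F=Z(y,\cdot)$ has exponential type. Hadamard's factorization therefore gives the absolutely convergent series
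$$(\ln F)''(0)=-\sum_\zeta\frac{\mathrm{ord}_\zeta F}{\zeta^2}.$$
The left side equals $\mathrm{Var}\{X\}$ in the first case and $\mathrm{Var}\{X|y\}$ in the second. Averaging over $y$ completes the proof of the following result.

**Proposition 1.** *Let $\Theta$ be finite everywhere. If two channels $V,W$ with finite output alphabets have the same profile near the origin, then for all $\lambda,\mu$,*
$$D(P_\lambda V\|P_\mu V)=D(P_\lambda W\|P_\mu W),\qquad E_V(\lambda)=E_W(\lambda).$$
*If $X$ is scalar and bounded, then every channel with a finite output alphabet satisfies*
$$\mathrm{mmse}_W(0)=\mathrm{Var}\{X\}+\sum_\zeta\frac{\gamma(\zeta)}{\zeta^2},\tag{7}$$
*where $2\pi\mathrm i\,\gamma(\zeta)$ is the increment of $I_W(0)$ under analytic continuation around $\zeta$.*

As a check, let $Y=X=\pm1$ with equal probabilities. Then $I(\lambda)=\ln(2\cosh\lambda)-\lambda\tanh\lambda$, and $\gamma=1$ at the points $\mathrm i\pi(k+\frac12)$, $k\in\mathbb Z$. The series in (7) equals $-1$, so the MMSE is zero.

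### 3.2 Sources on a Sphere

Suppose that $\|X-c\|$ is constant for some $c$. The spherical codebook and the Curie–Weiss source of [1] are of this kind. Let $W$ be any channel with $I_W(0)<\infty$, and put $\bar x=\mathbf E\{X\}$ and $d(x)=D(W(\cdot|x)\|PW)$. Then
$$I_W(\lambda)=\mathbf E_\lambda\{d(X)\}-D(P_\lambda W\|PW).$$
The density of $P_\lambda W$ with respect to $PW$ is $\mathbf E\{e^{\lambda^TX}|Y\}/\Theta(\lambda)$. Since $X$ is bounded, both terms may be differentiated under the expectation. At the origin,
$$\nabla I_W=\mathbf E\{(X-\bar x)\,d(X)\},\qquad \Delta I_W=\mathrm{Cov}\{\|X-\bar x\|^2,d(X)\}-\mathrm{tr}\,J_W.$$
The second identity is the trace of the last formula of [1]. On the sphere, $\|X-\bar x\|^2+2(\bar x-c)^T(X-\bar x)$ is constant, and so
$$\mathrm{mmse}_W(0)=\mathrm{tr}\,\mathrm{Cov}\{X\}+\Delta I_W(0)+2(\bar x-c)^T\nabla I_W(0).\tag{8}$$

There is also a relation in the opposite direction, valid for every channel. Let $U_t=t(X-c)+\sqrt t\,N$, where $N$ is standard Gaussian and independent of $(X,Y)$. Given $U_t$, the law of $X$ is $P_{U_t}$, as in stochastic localization [11]. Apply the I–MMSE relation [3] to both terms of $I(Y;U_t)=I(X;U_t)-I(X;U_t|Y)$. As $t\to\infty$, data processing and lower semicontinuity give $I(Y;U_t)\to I(X;Y)$. Hence
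$$I_W(0)=\frac12\int_0^\infty\mathbf E\big\{\mathrm{tr}\,\mathrm{Cov}\{X|U_t\}-\mathrm{mmse}_W(U_t)\big\}\,dt.\tag{9}$$

## 4. Examples

The first example shows that Proposition 1 does not work by identifying the channel. The other three show that its hypotheses cannot be dropped.

### 4.1 Example 1 – Two Bits

Let $X$ be uniform on $\{-1,1\}^2$. Channel $V$ reveals both bits or neither, with equal probabilities. Channel $W$ reveals one bit, chosen uniformly, together with its index.

The bits remain independent under every tilt, so both profiles equal half the entropy of $P_\lambda$. The error covariance matrices agree, as they must. However, the minimum probabilities of error in guessing $X$ are $3/8$ and $1/2$.

### 4.2 Example 2 – The Gaussian Source

Let $X\sim\mathcal N(0,1)$, so that $P_\lambda=\mathcal N(\lambda,1)$. Fix $R>0$ and $p\in(0,1]$. With probability $p$, pass $X$ through additive Gaussian noise at SNR $e^{2R/p}-1$, and otherwise erase it.

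The profile is identically $R$. The MMSE is $1-p+pe^{-2R/p}$, which takes every value in $[e^{-2R},1)$ as $p$ varies. This profile therefore allows every MMSE from the distortion–rate bound up to, but excluding, the source variance. For the same source, Proposition 1 leaves no ambiguity among channels with finite output alphabets.

### 4.3 Example 3 – Four Amplitude Levels

Let $X$ be uniform on $\{\pm1,\pm3\}$. The output $y=(y_1,y_2,y_3)$ lies on the unit sphere in $\mathbb R^3$ and has density $1+y_{j(x)}$ with respect to the uniform law. The two channels use different labelings:
$$V:\quad j(1)=1,\quad j(-1)=2,\quad j(\pm3)=3,$$
$$W:\quad j(3)=1,\quad j(-3)=2,\quad j(\pm1)=3.$$
With $p_x=P_\lambda(x)$, the output densities are $1+b_V^Ty$ and $1+b_W^Ty$, where
$$b_V=(p_1,\,p_{-1},\,p_3+p_{-3}),\qquad b_W=(p_3,\,p_{-3},\,p_1+p_{-1}).$$
Since $p_1p_{-1}=p_3p_{-3}$, these vectors have the same length. By rotational symmetry, the output entropies agree, and so do all conditional output entropies. Hence $I_V\equiv I_W$.

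At $\lambda=0$, the two output laws coincide. The conditional mean is $(y_1-y_2)/(4+y_1+y_2+2y_3)$ for $V$, and three times this for $W$. Thus $J_W(0)=9J_V(0)>0$, and the MMSEs differ.

### 4.4 Example 4 – The Geometric Source

Let $P(x)=(1-q)q^x$ for $x=0,1,\dots$, with $0<q<1$. Then $P_\lambda$ is geometric with parameter $\rho=qe^\lambda\in(0,1)$. A channel with outputs $\pm1$ is described by $b_x=\mathbf E\{Y|X=x\}$, or equivalently by
$$f(\rho)=\mathbf E_\lambda\{Y\}=\sum_xf_x\rho^x,\qquad b_x=f_0+\dots+f_x.$$
With $\psi(b)=\int_0^b\operatorname{artanh}v\,dv$, we have
$$I=(1-\rho)\sum_x\psi(b_x)\rho^x-\psi(f(\rho)),\qquad J=(\rho\,\partial_\rho\arcsin f)^2.$$
We shall move $f$ while keeping the whole function $I$ fixed.

Let $\mathcal B$ be the space of real power series with finite norm $\|f\|=\sum_x2^x|f_x|$. Every $f$ in its open unit ball defines a channel. The space is a Banach algebra under the ordinary product. It is also one under the product $\rho^x\circ\rho^{x'}=\rho^{\max(x,x')}$, which corresponds to multiplying the sequences $(b_x)$ termwise. The profile is
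$$\mathcal I(f)=\psi_\circ(f)-\psi(f),$$
where the power series of $\psi$ is evaluated in the two algebras. Thus $\mathcal I$ is analytic on the open unit ball. Evaluation at $0$ and at $1$ is multiplicative for both products, so $\mathcal I$ takes values in
$$\mathcal B_0=\{F\in\mathcal B:F(0)=F(1)=0\}.$$

Take $f_*=(1-\rho)/4$. It has norm $3/4$ and corresponds to $(b_x)=(1/4,0,0,\dots)$. Put
$$g=\frac{\operatorname{artanh}f_*}{1-\rho}=\frac14\sum_{j\ge0}\frac{f_*^{2j}}{2j+1}.$$
Since $\|4g-1\|\le3/7$, we have $1/g\in\mathcal B$. The derivative of $\mathcal I$ at $f_*$ is
$$v\mapsto(1-\rho)\,[\,g(0)v(0)-gv\,].$$
Its kernel is spanned by $1/g$. It is also onto $\mathcal B_0$. Indeed, for $F\in\mathcal B_0$, the series $F/(1-\rho)$ has coefficients $-\sum_{j>x}F_j$, so it lies in $\mathcal B$, and $v=-F/[(1-\rho)g]$ is a preimage of $F$.

The implicit function theorem gives a smooth curve $f^{(t)}$ through $f_*$, with velocity $1/g$ at $t=0$, along which $\mathcal I$ is constant. With $\theta=\operatorname{artanh}f_*(\rho)$,
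$$\partial_t\arcsin f^{(t)}\big|_{t=0}=\frac1{g\sqrt{1-f_*^2}}=\frac{4\sinh\theta}{\theta}.$$
Both this function and $\arcsin f_*$ have strictly negative $\rho$-derivatives on $(0,1)$. Hence $\partial_tJ>0$ at $t=0$ and $\rho=q$. In view of (1), we have proved the following.

**Proposition 2.** *For every geometric source, there are two binary-output channels with $I_V=I_W$ on $\Lambda$ and $\mathrm{mmse}_V(0)\ne\mathrm{mmse}_W(0)$.*

## 5. Sources That Do Not Lie on a Sphere

Examples 2 and 3 rely on symmetry, but the underlying mechanism is general. By (2)–(4), the profile involves $\int Z\ln Z\,dy$ only at $u=0$, whereas the MMSE also involves its derivative in $u$. Off a sphere, $u$ is an independent direction, and we shall prescribe the value and the derivative separately.

### 5.1 Pairs of Channels from a Signed Measure

Let $\mathcal A_1,\dots,\mathcal A_r$ be disjoint bounded Borel sets of positive probability. Let $\nu=\nu^+-\nu^-$ be a signed measure on $(0,\infty)^r$ such that $\int(1+\|a\|^2)\,d|\nu|<\infty$ and all its one-dimensional marginals vanish.

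For small $\epsilon>0$, define
$$W(da|x)=\epsilon\,a_i\,\nu^+(da),\qquad V(da|x)=\epsilon\,a_i\,\nu^-(da),\qquad x\in\mathcal A_i.\tag{10}$$
The remaining probability goes to an erasure symbol. Inputs outside $\bigcup_i\mathcal A_i$ are always erased. Because $\nu^+$ and $\nu^-$ have the same marginals, the erasure probabilities of the two channels agree for each input.

Put
$$s_i(\tau,\lambda,u)=\int_{\mathcal A_i}e^{\tau+\lambda^Tx+u\|x\|^2}P(dx),\qquad \hat\nu(s)=\int e^{-s^Ta}\,\nu(da),\qquad G=\hat\nu\circ s.$$
As reference measures, take $\epsilon\nu^\pm$ together with a unit mass at the erasure symbol. Both channels then have $Z(a,\lambda)=a^Ts(0,\lambda,0)$. Equality of the marginals also gives $h_V=h_W$. By (2) and (3),
$$\Theta\,(I_V-I_W)=\epsilon\int Z\ln Z\,d\nu,\qquad \Theta\,(\mathrm{mmse}_V-\mathrm{mmse}_W)=\epsilon\int\frac{\|\nabla Z\|^2}Z\,d\nu.$$
We insert the representations
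$$z\ln z=\int_0^\infty\frac{e^{-tz}-1+z(1-e^{-t})}{t^2}\,dt,\qquad \frac1z=\int_0^\infty e^{-tz}\,dt.$$
The first holds because both sides vanish at $z=0,1$ and have second derivative $1/z$. Its integrand has the sign of $z-1$, and $\|\nabla Z\|\le CZ$, so Fubini's theorem applies in both cases. Using $\int d\nu=\int Z\,d\nu=0$, the identity (4) for $f(Z)=e^{-tZ}$, and the substitution $t=e^\tau$, we obtain
$$\Theta\,(I_V-I_W)=\epsilon\int_{\mathbb R}G(\tau,\lambda,0)\,e^{-\tau}d\tau,\tag{11}$$
$$\Theta\,(\mathrm{mmse}_V-\mathrm{mmse}_W)=\epsilon\int_{\mathbb R}(\mathcal HG)(\tau,\lambda,0)\,e^{-\tau}d\tau.\tag{12}$$

### 5.2 General Channels

Assume that $\mathcal X$ lies on no sphere. Put $r=n+2$ and $\eta=(\tau,\lambda,u)$. We show that, for suitable sets $\mathcal A_i$, every function
$$G(\eta)=Q(\eta)\,e^{-\eta^T\eta},\qquad Q\text{ a real polynomial},\tag{13}$$
arises from a measure $\nu$ as in Subsection 5.1.

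*Choosing the sets.* The $r$ components of $T(x)=(1,x,\|x\|^2)$ are linearly independent on $\mathcal X$, since a dependence would place $\mathcal X$ on a hyperplane or a sphere. Choose $x_1,\dots,x_r\in\mathcal X$ such that the matrix $M$ with rows $T(x_i)^T$ is invertible. Let the $\mathcal A_i$ be disjoint balls around these points, so small that
$$\|T(x)-T(x_i)\|\le\delta:=\frac1{5\sqrt r\,\|M^{-1}\|}\qquad(x\in\mathcal A_i).$$
They have positive probability. For real $\eta$ we have, componentwise,
$$\ln s(\eta)=M\eta+R(\eta),\qquad R_i(\eta)=\ln\int_{\mathcal A_i}e^{\eta^T(T(x)-T(x_i))}P(dx).$$

*Inverting the map.* Consider the convex tube $\mathcal T=\{\eta\in\mathbb C^r:\|\mathrm{Im}\,\eta\|\le1/\delta\}$. There, the last integrand has its argument in $[-1,1]$. So does the integral, and its modulus is at least $\cos1>\frac12$ times the integral of the modulus. With the principal logarithm, $R_i$ is therefore holomorphic near $\mathcal T$, and on $\mathcal T$,
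$$|\mathrm{Im}\,R_i|\le1,\qquad\|\nabla_\eta R_i\|\le2\delta.$$
Let $\mathcal S=\{\sigma\in\mathbb C^r:|\mathrm{Im}\,\sigma_i|<\pi\text{ for all }i\}$. For $\sigma\in\mathcal S$, the map
$$\eta\mapsto M^{-1}(\sigma-R(\eta))$$
sends $\mathcal T$ into itself, because $\pi+1<5$. Its Lipschitz constant is at most $2/5$, so it has a unique fixed point $\xi(\sigma)$. The iterates starting at $0$ converge locally uniformly in $\sigma$. Thus $\xi$ is holomorphic on $\mathcal S$ and real on $\mathbb R^r$. By uniqueness, $\xi(\ln s(\eta))=\eta$ for real $\eta$.

Since $\sigma=M\xi+R(\xi)$ and $R$ is Lipschitz, $\|\sigma\|\le C(1+\|\xi(\sigma)\|)$. Also, $\mathrm{Im}\,\xi$ is bounded. For $G$ as in (13), the holomorphic function $g=G\circ\xi$ therefore satisfies
$$|g(\sigma)|\le C'e^{-c\|\mathrm{Re}\,\sigma\|^2}\qquad(\sigma\in\mathcal S)\tag{14}$$
for some $c>0$.

*Inverting the Laplace transform.* Define the entire function
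$$\tilde g(z)=\int_{\mathbb R^r}g(\sigma)\,e^{z^T\sigma}d\sigma,\qquad z=b+\mathrm i\omega.$$
By (14), the $i$-th contour may be shifted to $\mathrm{Im}\,\sigma_i=3\,\mathrm{sgn}\,\omega_i$. This gives $|\tilde g(z)|\le C_be^{-3\|\omega\|_1}$. Stirling's formula gives $1/|\Gamma(z_i)|\le C_be^{2|\omega_i|}$. Both bounds are locally uniform in $b$. Consequently,
$$\phi(a)=\frac1{(2\pi)^r}\int_{\mathbb R^r}\tilde g(z)\prod_i\frac{a_i^{z_i-1}}{\Gamma(z_i)}\,d\omega$$
converges absolutely and, by Cauchy's theorem, does not depend on $b$. Thus $|\phi(a)|\le C_b'\prod_ia_i^{b_i-1}$ for every $b\in\mathbb R^r$. It follows that $|\phi|$ is integrable on $(0,\infty)^r$ and has finite moments of all orders.

Taking all $b_i>0$, Fubini's theorem and Fourier inversion give, for $s\in(0,\infty)^r$,
$$\int e^{-s^Ta}\phi(a)\,da=\frac1{(2\pi)^r}\int\tilde g(z)\prod_is_i^{-z_i}\,d\omega=g(\ln s).$$
Let $\nu$ have density $\mathrm{Re}\,\phi$. Then $\hat\nu(s)=g(\ln s)$, so $\hat\nu\circ s=G$. If one coordinate of $s$ is fixed and the others tend to zero, then $\hat\nu(s)\to0$ by (14). Each marginal of $\nu$ thus has zero Laplace transform, and so it vanishes. This proves the claim about (13).

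Now let $f_j(\lambda)=Q_j(\lambda)e^{-\lambda^T\lambda}$, $j=1,2$, with real polynomials $Q_j$, and choose
$$G=e^{-\tau^2-u^2}\,[\,f_1+u(\Delta f_1-f_2)\,].$$
At $u=0$, we have $G=e^{-\tau^2}f_1$ and $\mathcal HG=e^{-\tau^2}f_2$. We substitute these into (11) and (12), and absorb the integral over $\tau$ into $\epsilon$. The channels (10) distinguish at most $n+3$ classes of inputs, so we obtain the following result.

**Proposition 3.** *Suppose that $0\in\Lambda$ and $\mathcal X$ lies on no sphere. For any real polynomials $Q_1,Q_2$, there are $\epsilon>0$ and channels $V,W$, with profiles bounded by $\ln(n+3)$, such that throughout $\Lambda$,*
$$I_V-I_W=\epsilon\,\frac{Q_1(\lambda)e^{-\|\lambda\|^2}}{\Theta(\lambda)},\qquad \mathrm{mmse}_V-\mathrm{mmse}_W=\epsilon\,\frac{Q_2(\lambda)e^{-\|\lambda\|^2}}{\Theta(\lambda)}.$$

The choice $(Q_1,Q_2)=(0,1)$ gives equal profiles and different MMSEs at every tilt. The choice $(1,0)$ gives the reverse.

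The first choice also has a consequence for finite output alphabets. Richter's theorem [19] states that, *given a finite positive measure and finitely many integrable functions, some finitely supported positive measure assigns them the same integrals.* Fix $N$. Apply the theorem to $\nu^+$ and $\nu^-$ separately, with the functions
$$a_i,\qquad a_i\ln a_i,\qquad \partial_\lambda^\alpha(Z\ln Z)\big|_{\lambda=0}\quad(|\alpha|\le N),\qquad \frac{\|\nabla Z\|^2}{Z}\Big|_{\lambda=0}.$$
Since $|\partial_\lambda^\alpha Z|\le C_\alpha Z$, the derivatives of $Z\ln Z$ are $O(1+\|a\|^2)$ locally uniformly in $\lambda$. They are therefore integrable, and differentiation commutes with integration.

Use the new measures in (10). By (2) and (3), each channel keeps its MMSE at the origin and the derivatives of its profile there up to order $N$. We obtain two channels with finite output alphabets for which these derivatives agree while the MMSEs differ. Combining these three pairs of channels with (8) and (9) proves our characterization.

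**Proposition 4.** *For a source with $0\in\Lambda$, the following are equivalent.*

1. *$\mathcal X$ lies on a sphere.*
2. *Any two channels whose profiles are finite and equal on $\Lambda$ have the same MMSE at $\lambda=0$.*
3. *Any two channels whose MMSEs are equal on $\Lambda$ have the same mutual information at $\lambda=0$.*
4. *For some $N$, among channels with finite output alphabets, $\mathrm{mmse}_W(0)$ is a function of the derivatives $\partial^\alpha I_W(0)$, $0\le|\alpha|\le N$.*

Thus, if any finite number of derivatives suffices, the gradient and the Laplacian already do.

### 5.3 Bounded Likelihood Ratios

Now let $\mathcal X=\{x_1,\dots,x_r\}$ be finite. A channel has *bounded likelihood ratios* if $W(\cdot|x)\le KW(\cdot|x')$ for some $K<\infty$ and all $x,x'$. Consider the condition
$$k\in\mathbb Z^r,\quad\sum_ik_i=0,\quad\sum_ik_ix_i=0\qquad\Longrightarrow\qquad\sum_ik_i\|x_i\|^2=0.\tag{15}$$

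*Necessity.* Suppose that $k$ violates (15), with $\kappa=\sum_ik_i\|x_i\|^2\ne0$. Write $k=k^+-k^-$ with nonnegative multi-indices, and put $C=\prod_iP(x_i)^{k_i}$. Take $\mathcal A_i=\{x_i\}$, and let $\varphi\ge0$ be a nonzero smooth function with compact support in $(1,2)^r$. Let $\nu$ have density
$$(C\partial^{k^-}-\partial^{k^+})\,\partial_1\cdots\partial_r\,\varphi.$$
Its marginals vanish, and
$$\hat\nu(s)=(Cs^{k^-}-s^{k^+})\,s_1\cdots s_r\,\hat\varphi(s).$$
At $s=s(\tau,\lambda,u)$, we have $s^k=Ce^{\kappa u}$. Hence $G=(1-e^{\kappa u})G_1$ with $G_1>0$. At $u=0$, this gives $G=0$ and $\mathcal HG=\kappa G_1$. By (11) and (12), the profiles agree and the MMSEs differ at every tilt. For small $\epsilon$, both channels have likelihood ratios at most $2$.

*Sufficiency.* Assume (15), and let $V,W$ have bounded likelihood ratios and equal profiles. Translating the source affects neither (15), nor the profiles, nor the MMSEs. We may therefore assume that $x_r=0$ is a vertex of the convex hull of $\mathcal X$. With the reference measure $P(0)W(\cdot|0)$,
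$$Z(y,\lambda,u)=1+\sum_{i<r}a_i(y)\,e^{\lambda^Tx_i+u\|x_i\|^2},$$
where the $a_i$ are positive and bounded. The same representation holds for $V$.

Let $\Phi(\lambda,u)$ be $\int Z\ln Z\,dy$ for $W$ minus the corresponding integral for $V$. It is real analytic on $\mathbb R^{n+1}$. By (2), $\Phi(\lambda,0)$ is a linear combination of the functions $e^{\lambda^Tx_i}$. By (3) and (4),
$$\Theta\,(\mathrm{mmse}_V-\mathrm{mmse}_W)=(\mathcal H\Phi)(\lambda,0).\tag{16}$$

Let $\Omega$ be the set of sums $\omega=\sum_{i<r}j_ix_i$ with nonnegative integers $j_i$. The quantity
$$\chi(\omega)=\sum_{i<r}j_i\|x_i\|^2$$
does not depend on the representation of $\omega$. To see this, apply (15) to the difference of two representations, choosing $k_r$ so that the coefficients sum to zero. In particular, $\chi(x_i)=\|x_i\|^2$ for every $i$.

Choose $v$ with $v^Tx_i<0$ for all $i<r$. Since $\Omega$ is countable, we may also require that the numbers $v^T\omega$ be distinct. Only finitely many of them exceed any given bound. For large $t$, the quantity $Z-1$ is uniformly small near $(\lambda,u)=(tv,0)$. Expanding $Z\ln Z$ in powers of $Z-1$ gives there an absolutely convergent series
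$$\Phi(\lambda,u)=\sum_{\omega\in\Omega}C_\omega\,e^{\lambda^T\omega+u\chi(\omega)}.$$
Set $u=0$ and $\lambda=tv$, and compare successive leading terms as $t\to\infty$. The known form of $\Phi(\lambda,0)$ forces $C_\omega=0$ for $\omega\notin\mathcal X$. Therefore
$$\Phi(\lambda,u)=\sum_iC_{x_i}\,e^{\lambda^Tx_i+u\|x_i\|^2}$$
on an open set, and hence everywhere. This function satisfies $\mathcal H\Phi=0$, so the MMSEs agree by (16). We have proved the following.

**Proposition 5.** *Let $\mathcal X$ be finite. If (15) holds, any two channels with bounded likelihood ratios and equal profiles have equal MMSEs at every tilt. If (15) fails, there are two channels with likelihood ratios at most $2$ whose profiles are equal and whose MMSEs differ at every tilt.*

For an alphabet with rational coordinates, the integer affine relations span the real ones. Condition (15) then says that $\|x\|^2$ is affine on $\mathcal X$, that is, that $\mathcal X$ lies on a sphere. In general, (15) is weaker. It holds for $\{0,1,\sqrt2\}$ and fails for $\{0,1,2\}$, although neither alphabet lies on a sphere in $\mathbb R$.

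## 6. Conclusion

We have shown that the channel-dependent term in the closing identity of [1] can be eliminated from its trace, for all channels with finite profiles, exactly when the source lies on a sphere. For a finite source alphabet, the results can be summarized as follows.

| Class of channels | The profile determines the MMSE |
|---|---|
| Finite output alphabets | Always |
| Bounded likelihood ratios | Exactly when (15) holds |
| All channels | Exactly when $\mathcal X$ lies on a sphere |

The first row extends to all sources with an everywhere finite moment generating function, but not to geometric sources. The last row extends to all sources with $0\in\Lambda$, for channels with finite profiles.

Two questions remain open. We have not determined what happens for countably infinite output alphabets. Nor have we found, for a general source, the largest MMSE gap compatible with equal profiles: Example 2 shows that it can approach the full source variance, while Proposition 3 guarantees only that it is positive off a sphere.
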